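\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{\bf Positive Association and Decay of Correlations of the Sample Eigenvalues for Arbitrary Gaussian Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
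We consider the sample covariance matrix of $M$ real ($\beta=1$) or complex ($\beta=2$) Gaussian vectors in dimension $N$, with an arbitrary covariance $\Sigma$. We prove that its eigenvalues are positively associated for all $M$ and $N$. The same holds for the latent roots in all five classical problems of James, including MANOVA and canonical correlations, under every alternative. The null case goes back to Dykstra and Hewett (1978). We also show that the dependence decays along the spectrum:
\[
0\le\Cov\bigl(\sqrt{\lambda_i},\sqrt{\lambda_j}\bigr)\le\frac{\|\Sigma\|}{\beta M(|i-j|+1)} .
\]
The order of this bound is optimal, and there are analogues in the other four problems. As a consequence, separated soft edges, cusps and outliers are asymptotically independent, with explicit rates. The proofs use no determinantal formula and no local law.
\end{abstract}

\section{Introduction}

Let $X$ be the $N\times M$ matrix whose columns are $M$ independent observations of an $N$ dimensional random vector, and let
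\[
S:=\frac1M XX^*
\]
be the sample covariance matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. This paper asks how these eigenvalues depend on one another. The setting is the following.
\begin{itemize}
\item The observations are centered Gaussian, either real ($\beta=1$) or circular complex ($\beta=2$).
\item $M$ and $N$ are arbitrary positive integers.
\item The covariance $\Sigma$ is arbitrary, with eigenvalues $\ell_1\ge\dots\ge\ell_N\ge0$.
\end{itemize}

One line of work on this question is asymptotic. Bianchi, Debbah and Najim \cite{BDN} proved that the two extreme eigenvalues of the GUE become independent, and Bornemann \cite{Bor} computed their correlation. Building on \cite{BBP}, Shi \cite{Shi} proved that $\lambda_1$ and $\lambda_N$ are asymptotically independent in the complex spiked model, and applied this to condition numbers and to a two-sided test. That paper is our starting point. Hachem, Hardy and Najim \cite{HHN} obtained independence at all regular soft edges of a general complex population. These proofs analyze a Fredholm determinant. They need complex data, and they need the local limit at each location.

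An older line of work gives exact inequalities. Dykstra and Hewett \cite{DH} proved that the eigenvalues are positively associated when $\Sigma$ is the identity, and likewise for the two-sample roots when the two covariances are equal. The reason is that the null densities satisfy the FKG lattice condition, also called $\mathrm{MTP}_2$ \cite{KR,PO}. Under an alternative, the density of the $\lambda_i$ acquires the factor
\[
\mathcal I(\lambda)=\int\exp\Bigl(-\frac{\beta M}{2}\tr\Sigma^{-1}U\diag(\lambda)U^*\Bigr)\,dU ,
\]
an integral over the orthogonal or unitary group. This factor works against the lattice condition. The Hessian of $\log\mathcal I$ is the covariance matrix of a vector with constant sum, so it has negative off-diagonal entries unless $\Sigma$ is scalar. For complex data the density is a determinant, and total positivity is available \cite{Ric}. For real data the analogous properties can fail \cite{GT}. The closest statement we know for real data and general $\Sigma$ is a product inequality for Wishart eigenvalues stated by Genest, Ouimet and Richards \cite[Theorem 3.14]{GOR}, which we do not use. Stochastic monotonicity of the roots in the parameters is a different property, for which see \cite{AD,Sni,Mono}.

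We prove association under every alternative, together with upper bounds on the covariances. For associated variables, small covariances force near independence, so the two lines of work meet.

\subsection{Main Results}

We call a function increasing if it is nondecreasing in each coordinate.

\begin{definition}[\cite{EPW}]
A random vector $Z$ is associated if $\Cov(f(Z),g(Z))\ge0$ for all bounded measurable increasing $f$ and $g$.
\end{definition}

It is enough to check continuous $f$ and $g$, and association passes to limits in distribution \cite{EPW}.

Let $G,G_1,G_2$ be independent matrices with $N$ rows and $M,M_1,M_2$ columns, whose entries are i.i.d.\ standard real or complex Gaussians with $\E|g|^2=1$. We always assume $M_2\ge N$. Let $A$ be an arbitrary deterministic matrix of the appropriate size. In canonical form, the five problems of James \cite{Jam} concern the following roots, listed in decreasing order.
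\begin{enumerate}
\item[(I)] \emph{Principal components}: the eigenvalues $\lambda_i$ of $S=\Sigma^{1/2}GG^*\Sigma^{1/2}/M$.
\item[(II)] \emph{Signal plus noise}: the eigenvalues $\lambda_i$ of $(A+G)(A+G)^*/M$.
\item[(III)] \emph{Two covariance matrices}: the eigenvalues $\theta_i$ of $E^{-1}H$, where $H=\Sigma^{1/2}G_1G_1^*\Sigma^{1/2}$ and $E=G_2G_2^*$.
\item[(IV)] \emph{MANOVA}: the same, with $H=(A+G_1)(A+G_1)^*$.
\item[(V)] \emph{Canonical correlations}: the eigenvalues $\theta_i$ of $E^{-1}H$, where $H=X\Pi X^*$ and $E=X(\Id-\Pi)X^*$. Here $X$ and $Y$ hold the first $N$ and the last $M_1\ge N$ coordinates of $M=M_1+M_2$ independent copies of a centered nondegenerate Gaussian vector, and $\Pi$ projects onto the row space of $Y$. The squared sample canonical correlations are $\theta_i/(1+\theta_i)$. The population canonical correlations are denoted by $\rho_1\ge\dots\ge\rho_N$.
\end{enumerate}

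\begin{theorem}\label{thm1}
In each of the problems (I)--(V), for real or complex data, in all dimensions and for all values of the parameters, the vector of roots is associated.
\end{theorem}

The next theorem bounds the dependence from above. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

\begin{theorem}\label{thm2}
Put $\tau=\ell_1$ in problem (I) and $\tau=1$ in problem (II). Let $s_i=\sqrt{\lambda_i}$ for $i\le m:=\min(M,N)$.
\begin{enumerate}
\item For all $C^1$ functions $f,g$ with bounded gradients,
\begin{equation}\label{main}
|\Cov(f(s),g(s))|\le\frac{\tau}{\beta M}\sum_{i,j=1}^m\frac{\|\partial_if(s)\|_2\,\|\partial_jg(s)\|_2}{|i-j|+1}.
\end{equation}
In particular $0\le\Cov(s_i,s_j)\le\tau/(\beta M(|i-j|+1))$.
\item For every $i$, $\sum_j\Cov(s_i,s_j)\le\tau/(\beta M)$.
\item If $i\le k<j$ and $\delta:=\E(s_k-s_{k+1})>0$, then $\Cov(s_i,s_j)\le C\tau^2/(M\delta)^2$, where $C$ is an absolute constant.
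\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm3}
Fix $1<\gamma<\Gamma$ and let $\gamma N\le M_1,M_2\le\Gamma N$. Assume $\ell_1/\ell_N\le\Gamma$ in problem (III), $\|A\|^2\le\Gamma N$ in problem (IV), and $\rho_1^2/(1-\rho_1^2)\le\Gamma$ in problem (V). There are $C$ and $N_0$, depending only on $\gamma$ and $\Gamma$, such that for $N\ge N_0$ and all $i,j$,
\[
0\le\Cov(\log\theta_i,\log\theta_j)\le\frac{C}{N(|i-j|+1)} .
\]
\end{theorem}

\begin{remark}
The decay in part 1 of Theorem \ref{thm2} cannot be improved. Take $\beta=2$ and $n=j-i+1$, and let $\ell_k$ equal $2$, $1$, $1/2$ for $k<i$, $i\le k\le j$, $k>j$ respectively. As $M\to\infty$, the vector $2\sqrt M(s_k-1)_{i\le k\le j}$ converges to the spectrum of an $n\times n$ GUE matrix with entries of variance one, and covariances converge by Gaussian concentration. By \cite{Bor}, the covariance of the extreme GUE eigenvalues is asymptotic to $1/(4n)$. So $\lim_M M\Cov(s_i,s_j)\sim1/(16n)$ for large $n$.
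\end{remark}

\begin{remark}
Gaussianity alone does not give association. It already fails for a combination of (I) and (II). Consider the real $2\times2$ matrix with rows $e_1+g$ and $\eta e_1+\eta^2g'$, where $g,g'$ are independent standard Gaussian vectors, and write $e_1+g=r(\cos\phi,\sin\phi)$. As $\eta\to0$ its singular values satisfy $(s_1,s_2/\eta)\to(r,|\sin\phi|)$. Given $r$, the law of $|\cos\phi|$ is a fixed law tilted by $\cosh(r|\cos\phi|)$. Hence $\E(|\sin\phi|\mid r)$ is strictly decreasing, and the limit has negative covariance.
\end{remark}

Section \ref{sec2} gives applications. Section \ref{sec3} represents the roots through Brownian motion and derives a covariance formula. Sections \ref{sec4}, \ref{sec5} and \ref{sec6} prove the three theorems, and Section \ref{sec7} concludes.

\subsection{Sketch of the proof}

The first idea is to turn $\Sigma$ into a timetable. We let the rows of $X$ be Brownian motions and start row $n$ at time $\ell_1-\ell_n$. Between two starting times, all active rows move at the same speed. The singular values then follow the usual rectangular Dyson Brownian motion, and at each starting time a new one enters at zero. The group integral never appears.

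In this diffusion, raising one particle raises the drift of all the others. The final configuration is therefore an increasing function of the noise, which gives association. This mechanism is classical for other diffusions \cite{HP,Bar}. The monotone coupling of singular values is due to \'Sniady \cite{Sni}.

The second idea concerns the linearized flow, which controls the covariances. Its kernel is usually estimated through rigidity of the particles, as in \cite{EY}. We observe that, for every configuration, it is dominated by a mixture of products of averages over intervals of indices. Such averages can carry at most a fraction $1/(d+1)$ of a unit mass to a site at distance $d$. For averages of neighboring pairs this bound is due to H\"aggstr\"om \cite{Hag}; see \cite{Tea} for general graphs.

\section{Applications}\label{sec2}

\subsection{Asymptotic Independence}

Let $Z$ be associated and square integrable, and let $f$ and $g$ have Lipschitz constants $a_i$ and $a_i'$ in the $i$-th variable. Newman's inequality \cite{New} states that
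\begin{equation}\label{newman}
|\Cov(f(Z),g(Z))|\le\sum_{i,j}a_ia'_j\Cov(Z_i,Z_j).
\end{equation}
It follows by applying association to the increasing functions $\sum a_iz_i\pm f$ and $\sum a'_jz_j\pm g$.

\begin{corollary}\label{cor1}
In problem (I) or (II), fix $c>0$, and let $M\ge cN$ and $\tau\le1/c$. Let $I_1,\dots,I_p$ be a bounded number of index sets of bounded size. Suppose that whenever $i<j$ belong to different sets, either $j-i\ge cN$, or $\E(s_k-s_{k+1})\ge c$ for some $i\le k<j$. For any exponents $\alpha_a$, any centerings $c_i$, and a fixed Lipschitz function $\varphi$, put
\[
Z_a=\bigl(N^{\alpha_a}(s_i-c_i)\bigr)_{i\in I_a}\quad(1\le a\le p),\qquad Z_0=\sum_j\varphi(s_j)-c_0 .
\]
Then, for fixed bounded Lipschitz functions $f_0,\dots,f_p$,
\[
\Bigl|\E\prod_{a=0}^pf_a(Z_a)-\prod_{a=0}^p\E f_a(Z_a)\Bigr|\le C\sum_{1\le a<b\le p}N^{\alpha_a+\alpha_b-2}+C\operatorname{Lip}(f_0)\sum_{a=1}^pN^{\alpha_a-1}.
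\]
Under the assumptions of Theorem \ref{thm3}, the same holds in (III)--(V) with $\log\theta_i$ in place of $s_i$, provided that $f_0=1$ and the sets are at distance at least $cN$.
\end{corollary}

\begin{proof}
By telescoping, the left side is at most $C\sum_a|\Cov(f_a(Z_a),\prod_{b>a}f_b(Z_b))|$. Apply (\ref{newman}). For indices in different sets the covariance is $O(N^{-2})$, by parts 1 and 3 of Theorem \ref{thm2} or by Theorem \ref{thm3}. For $a=0$ use part 2 of Theorem \ref{thm2}.
\end{proof}

The natural exponent is $1/2$ for an outlier, $2/3$ at a soft edge (with or without critical spikes), $3/4$ at a cusp, and $1$ at the hard edge. Groups with $\alpha_a<1$ are thus asymptotically independent of each other and of linear statistics. They are also asymptotically independent of the hard edge. No limit law needs to be known.

For example, take two distinct regular soft edges in the sense of \cite{HHN}. If the limiting spectral law has mass between them, their indices differ by at least $cN$. Otherwise they are the two ends of a gap, and the other separation condition holds by \cite[Theorem 2]{HHN}, whose proof also applies to real data. Corollary \ref{cor1} therefore gives the real counterpart of the independence theorem of \cite{HHN}, with error $O(N^{-2/3})$. The marginal laws in the real case are found in \cite{FJ}.

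\subsection{Hypothesis Testing}

\begin{corollary}
Let $z_1\ge\dots\ge z_N$ be the roots in any of the problems (I)--(V). For all parameters and all thresholds,
\[
\PP(z_N\ge\xi,\ z_1\le\xi')\le\PP(z_N\ge\xi)\,\PP(z_1\le\xi'),\qquad
\PP(z_i\le\xi_i\text{ for all }i)\ge\prod_i\PP(z_i\le\xi_i).
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm1} to the indicators, which are monotone. For the second inequality, iterate.
\end{proof}

Consider the test that rejects when the smallest root is too small or the largest root is too large. If the two one-sided tests have powers $p_1$ and $p_2$ at some alternative, the combined test has power at least $1-(1-p_1)(1-p_2)$. So the power computed from asymptotic independence is a guaranteed lower bound at every sample size. The second inequality shows that simultaneous one-sided bounds calibrated as if the roots were independent are conservative.

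\section{Brownian Form of the Distribution}\label{sec3}

\subsection{Starting the rows at different times}

Let $\mathcal C_d=\{x\in\R^d:x_1>\dots>x_d>0\}$. In this section $s$ denotes singular values without the normalization by $\sqrt M$. We use the following known description.

\begin{lemma}[\cite{Bru,KO,GM}]\label{sde}
Let $Y(t)$ be an $n\times n'$ matrix of independent real or complex Brownian motions with $\E|Y_{ab}(t)-Y_{ab}(0)|^2=t$. Put $d=\min(n,n')$ and $a=|n-n'|+1-1/\beta$. Suppose that the singular values satisfy $s_1(0)>\dots>s_d(0)\ge0$. Then almost surely they stay distinct, and
\begin{equation}\label{drift}
ds_i=\beta^{-1/2}dB_i+b_i(s)\,dt+\mathbf 1_{\{i=d\}}\,dL,\qquad
b_i(x)=\frac{a}{2x_i}+\sum_{j\ne i}\frac{x_i}{x_i^2-x_j^2},
\end{equation}
where the $B_i$ are independent standard Brownian motions. If $a>0$, then $L=0$ and $s_d(t)>0$ for all $t>0$. If $a=0$, which is the real square case, then $L$ is continuous and nondecreasing, and it grows only on the Lebesgue null set $\{t:s_d(t)=0\}$.
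\end{lemma}

The references state the equation for $s_i^2$. The form (\ref{drift}) follows from It\^o's formula. Up to scaling and a locally equivalent change of measure, $s_d$ is a Bessel process of dimension $\beta(|n-n'|+1)$, which gives the behavior at zero. By invariance, the law of the process depends on $Y(0)$ only through $s(0)$.

\begin{definition}
A scheme of duration $T$ consists of deterministic times $0=t_0<\dots<t_p=T$, a matrix size for each stage $[t_{r-1},t_r]$, and a process $s(t)$ with the following properties. In each stage, given the past, it evolves as in Lemma \ref{sde}. Between two stages it is either left unchanged or extended by a last coordinate equal to $0$. It starts either from a fixed point of some $\mathcal C_d$ or from the single coordinate $0$. We call $s(T)$ the output.
\end{definition}

\begin{proposition}\label{stagger}
If $\ell_1>\dots>\ell_N>0$, the singular values of $\Sigma^{1/2}G$ have the law of the output of a scheme of duration $\ell_1$. If the singular values of $A$ are distinct and positive, those of $A+G$ have the law of the output of a scheme of duration $1$.
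\end{proposition}

\begin{proof}
The second statement needs one stage only. For the first, we may assume that $\Sigma$ is diagonal. Put $t_{n-1}=\ell_1-\ell_n$ for $n\le N$, and $t_N=T=\ell_1$. Let row $n$ of $X(t)$ be zero until time $t_{n-1}$ and an independent Brownian motion afterwards. At time $T$ its entries have variance $\ell_n$, so $X(T)$ has the law of $\Sigma^{1/2}G$.

On $[t_{n-1},t_n]$ the first $n$ rows form an $n\times M$ Brownian matrix, and the other rows vanish. At time $t_n$ its singular values are almost surely distinct and positive. Appending a zero row adds the singular value $0$ if $n<M$, and changes nothing if $n\ge M$.
\end{proof}

\subsection{Averages over intervals}

For an interval $I\subseteq\{1,\dots,m\}$, let $P_I$ be the matrix that replaces the coordinates in $I$ by their mean and fixes the others. It is symmetric and doubly stochastic. Let $\mathcal P$ be the closed convex hull of all finite products of the $P_I$, and let
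\[
\K=\{K:\ 0\le K\le P\text{ entrywise for some }P\in\mathcal P\}.
\]
The set $\K$ is compact and convex. It is closed under products, transposition and reversal of the indices. The row and column sums of its elements are at most $1$. Smaller matrices are regarded as $m\times m$ matrices by padding with zeros, which preserves membership in $\K$.

\begin{lemma}\label{tea}
Every $K\in\K$ satisfies $K_{ij}\le1/(|i-j|+1)$.
\end{lemma}

\begin{proof}
It suffices to treat a product of the $P_I$, and $i>j$. Shift the indices so that $j=0$. Let $\xi$ be the image of $e_0$ under the product, and write $\xi[p,q]=\xi_p+\dots+\xi_q$. We claim that
\begin{equation}\label{inv}
\xi[p,q]\le\phi(p,q):=\frac{q-p+1}{q+1}\qquad\text{whenever }p\le q\text{ and }q\ge0 .
\end{equation}
The lemma is the case $p=q=i$. For $p\le0$ the claim holds for every probability vector, since $\phi\ge1$. For $p\ge1$ it holds for $e_0$.

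Assume (\ref{inv}), let $\xi'=P_{[u,v]}\xi$, and fix $1\le p\le q$. If $[u,v]$ is disjoint from $[p,q]$ or contained in it, the sum does not change. Three cases remain.
\begin{itemize}
\item If $[p,q]\subseteq[u,v]$, then $\xi'[p,q]=\frac{q-p+1}{v-u+1}\,\xi[u,v]\le\frac{q-p+1}{v+1}\le\phi(p,q)$.
\item If $p<u\le q<v$, put $w=\frac{q-u+1}{v-u+1}$. Then $\xi'[p,q]=(1-w)\xi[p,u-1]+w\xi[p,v]$ and $q=(1-w)(u-1)+wv$. The bound follows since $\phi(p,q)=1-p/(q+1)$ is concave in $q$.
\item If $u<p\le v<q$, put $w=\frac{v-p+1}{v-u+1}$. Then $\xi'[p,q]=(1-w)\xi[v+1,q]+w\xi[u,q]$ and $p=(1-w)(v+1)+wu$. The bound follows since $\phi$ is affine in $p$.
\end{itemize}
Induction on the number of factors proves (\ref{inv}).
\end{proof}

Call a symmetric matrix $Q$ \emph{admissible} if its row sums are nonpositive and there are $c_I\ge0$, indexed by the intervals with $|I|\ge2$, such that $Q_{kl}=\sum_{I\ni k,l}c_I$ for $k\ne l$. Equivalently,
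\begin{equation}\label{adm}
Q=\sum_Ic_I|I|(P_I-\Id)-\diag(\kappa),\qquad c_I\ge0,\quad\kappa\ge0 .
\end{equation}
These matrices are negative semidefinite and form a closed convex cone.

\begin{lemma}\label{prop}
\begin{enumerate}
\item If $Q(t)$ is continuous and admissible, the forward propagators of $v'=Q(t)v$ belong to $\K$.
\item Let $\psi$ be $C^1$ and nonincreasing on $(0,\infty)$. The Jacobian of $x\mapsto(b_k(x)+\psi(x_k))_k$ is admissible at every point of $\mathcal C_d$.
\item For real $y_1>\dots>y_d$, the matrix with off-diagonal entries $(y_k-y_l)^{-2}$ and zero row sums is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
1. A propagator is a limit of products of factors $\Id+hQ(t)$. By (\ref{adm}), for small $h$ each factor is nonnegative and is dominated by a convex combination of $\Id$ and the $P_I$.

2. Write $x_k/(x_k^2-x_l^2)=\frac12[(x_k-x_l)^{-1}+(x_k+x_l)^{-1}]$. The $k$-th row sum of the Jacobian $Q$ is
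\[
\psi'(x_k)-\frac{a}{2x_k^2}-\sum_{l\ne k}\frac1{(x_k+x_l)^2}\le0 .
\]
For $k<l$,
\[
Q_{kl}=Q_{lk}=\frac1{2(x_k-x_l)^2}-\frac1{2(x_k+x_l)^2}=\int_0^{x_l}\!\!\int_{x_k}^\infty\Bigl[\frac3{(q-p)^4}+\frac3{(q+p)^4}\Bigr]dq\,dp .
\]
The domain of integration is the set of $0<p<q$ such that $(p,q)$ contains both $x_k$ and $x_l$. So we may take $c_I$ to be the integral over those $(p,q)$ for which $\{n:p<x_n<q\}=I$.

3. Argue in the same way, using $(y_k-y_l)^{-2}=\int_{-\infty}^{y_l}\int_{y_k}^\infty6(q-p)^{-4}\,dq\,dp$.
\end{proof}

Since $\mathcal C_d$ is convex, the difference of the drifts at two points $x,x'$ equals $\bar Q(x-x')$, where $\bar Q$ is the average of the Jacobian along the segment. This matrix is again admissible. We use this fact several times.

\subsection{A covariance formula}

Fix a scheme with output in $\R^m$. Let $B=(B_1,\dots,B_m)$ be its driving Brownian motion on $[0,T]$, where $B_i$ is given independent increments before coordinate $i$ appears. To avoid the boundary we regularize the process. For $0<\epsilon<1/2$ let $\psi(u)=u^{-1}(1-u^2/\epsilon^2)_+^2$, and in each stage let $x(t)$ solve
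\begin{equation}\label{reg}
dx_i=\beta^{-1/2}dB_i+\bigl(b_i(x)+\psi(x_i)\bigr)dt .
\end{equation}
Start from $x(0)=s(0)$, or from $x(0)=\epsilon$ if $s(0)=0$. Whenever $s$ is extended by $0$, extend $x$ by $\epsilon$ times its last coordinate.

\begin{lemma}\label{approx}
Almost surely $x(t)$ never leaves the open chamber, and $x(T)\to s(T)$ in $L^2$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
The function $\psi(u)-1/u$ is bounded. By Girsanov's theorem, in each stage the law of (\ref{reg}) is equivalent to that of (\ref{drift}) with $a+2$ in place of $a$. This corresponds to increasing the larger matrix dimension by two, so the first claim follows from Lemma \ref{sde}.

Let $v=x-s$. Within a stage, $v$ is continuous and of finite variation, with
\[
dv_i=\bigl((\bar Qv)_i+\psi(x_i)\bigr)dt-\mathbf 1_{\{i=d\}}\,dL ,
\]
where $\bar Q$ is admissible for almost every $t$. Let $\eta\ge\epsilon$ be a bound for $|v|_\infty$ at the start of the stage. Put $p=(v-\eta\mathbf 1)_+$ and $q=(v-\eta\mathbf 1)_-$. These vectors are nonnegative and have disjoint supports, so
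\[
\langle p,\bar Qv\rangle=\langle p,\bar Qp\rangle-\langle p,\bar Qq\rangle+\eta\langle p,\bar Q\mathbf 1\rangle\le0 .
\]
If $p_i>0$, then $x_i>\epsilon$ and $\psi(x_i)=0$. The term with $dL$ is nonpositive. Hence $d|p|^2\le0$, and $p$ stays zero. The same argument applies to $(-v-\eta\mathbf 1)_+$. Now $\psi$ has the good sign, and $dL$ vanishes when $-v_d>\eta$, because then $s_d>0$. Thus $|v|_\infty\le\eta$ throughout the stage.

Let $R=1+\sup_ts_1(t)$, which is square integrable. If $|v|_\infty\le2\epsilon R$ before an extension, the new coordinate of $v$ lies between $0$ and $\epsilon(R+2\epsilon R)\le2\epsilon R$. By induction over the stages, $|v(T)|_\infty\le2\epsilon R$.
\end{proof}

Let $Q(t)$ be the Jacobian of the drift in (\ref{reg}) at $x(t)$, and let $U^\epsilon(t)$ be the derivative of $x(T)$ with respect to $x(t)$ for fixed $B$. It is a product of propagators of $Q$ and of extension maps $v\mapsto(v,\epsilon v_{\rm last})$. Let $U(t)$ be the same product with each extension map replaced by $v\mapsto(v,0)$. By Lemma \ref{prop},
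\begin{equation}\label{U}
U^\epsilon(t)\ge0\text{ entrywise},\qquad U(t)\in\K,\qquad U^\epsilon(t)=U(t)+O(\epsilon),
\end{equation}
where the implied constant depends only on $m$.

Let $B'$ be an independent copy of $B$, and let $t$ and $\omega$ be uniform on $[0,T]$ and $[0,1]$, independent of each other and of $B,B'$. A tilde marks objects built from the Brownian motion $\tilde B=\omega B+\sqrt{1-\omega^2}B'$. We abbreviate $x=x(T)$.

\begin{proposition}\label{cov}
For $C^1$ functions $f,g$ on $\mathcal C_m$ with bounded gradients,
\begin{equation}\label{covf}
\Cov(f(x),g(x))=\frac T\beta\,\E\bigl\langle\nabla f(x),\,U^\epsilon(t)\tilde U^\epsilon(t)^{\top}\nabla g(\tilde x)\bigr\rangle .
\end{equation}
\end{proposition}

\begin{proof}
The noise in (\ref{reg}) is additive, so the equation can be solved path by path. The set of paths for which the solution stays in the chamber is open and has full measure. On this set, $F=f(x)$ is differentiable in each Cameron--Martin direction $h$, with derivative
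\[
\beta^{-1/2}\int_0^T\langle\nabla f(x),U^\epsilon(t)\dot h(t)\rangle\,dt .
\]
If two paths in the set differ by $h$, the difference of the solutions satisfies $v'=\bar Qv+\beta^{-1/2}\dot h$ in each stage. Since $\bar Q$ is negative semidefinite, $|v(T)|\le C\|\dot h\|_{L^2}$ with a deterministic $C$. By the Cameron--Martin theorem, the difference quotients of $F$ are therefore bounded almost surely, and they converge in $L^2$. It follows that $F$ belongs to the Malliavin space $\mathbb D^{1,2}$ (see \cite[Chapter 5]{Bog}), with $D_tF=\beta^{-1/2}U^\epsilon(t)^\top\nabla f(x)$.

For $F_1,F_2\in\mathbb D^{1,2}$ one has the standard identity
\[
\Cov(F_1,F_2)=\int_0^1\E\bigl\langle DF_1(B),DF_2(\omega B+\sqrt{1-\omega^2}B')\bigr\rangle_{L^2[0,T]}\,d\omega .
\]
Indeed, the $n$-th Wiener chaos enters the right side with the factor $\int_0^1n\omega^{n-1}d\omega=1$. This gives (\ref{covf}).
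\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec4}

\subsection{Problems (I) and (II)}

Let $f,g$ be bounded, increasing and $C^1$ with bounded gradients. By (\ref{U}), the right side of (\ref{covf}) is nonnegative. Letting $\epsilon\to0$ gives $\Cov(f(s(T)),g(s(T)))\ge0$, and mollification extends this to all bounded continuous increasing functions. So the output of every scheme is associated.

Squaring is increasing on $[0,\infty)$. Proposition \ref{stagger} thus settles (I) and (II) for a dense set of parameters. The roots are continuous in the parameters, and the general case follows by taking limits.

\subsection{Problems (III), (IV) and (V)}

Let $\bar{\mathcal C}$ be the closure of $\mathcal C_N$, and identify $z\in\bar{\mathcal C}$ with a diagonal matrix. An increasing function on $\bar{\mathcal C}$ extends to an increasing function on $\R^N$, by first taking positive parts and sorting. With $G$ of size $N\times n$, define three Markov kernels:
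\begin{itemize}
\item $\mathsf W_n(z)$ is the law of the spectrum of $z^{1/2}GG^*z^{1/2}$;
\item $\mathsf N_n(z)$ is the law of the spectrum of $(A+G)(A+G)^*$, where $AA^*$ has spectrum $z$ (so that $z_i=0$ for $i>n$);
\item $\mathsf V_n(z)$, for $n\ge N$, is the law of the spectrum of $(GG^*)^{-1}z$.
\end{itemize}
Call a weakly continuous kernel $\mathsf K$ \emph{good} if every $\mathsf K(z)$ is associated and $\mathsf Kf$ is increasing for every bounded continuous increasing $f$. A composition of good kernels is good, because for such $f$ and $g$
\[
\mathsf K\mathsf K'(fg)\ge\mathsf K(\mathsf K'f\cdot\mathsf K'g)\ge\mathsf K\mathsf K'f\cdot\mathsf K\mathsf K'g .
\]

\begin{lemma}\label{good}
The kernels $\mathsf W_n$, $\mathsf N_n$ and $\mathsf V_n$ are good.
\end{lemma}

\begin{proof}
Continuity is clear, and association for $\mathsf W_n$ and $\mathsf N_n$ was just proved. Let $\iota(z)=(1/z_N,\dots,1/z_1)$. For positive $z$, the law $\mathsf V_n(z)$ is the image of $\mathsf W_n(\iota z)$ under $\iota$. Since $\iota$ reverses the coordinatewise order, this image is associated. For $z$ with zero coordinates we take a limit.

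Monotonicity of $\mathsf W_n$ and $\mathsf V_n$ follows from Weyl's monotonicity theorem, applied to $G^*zG$ and to $(GG^*)^{-1/2}z(GG^*)^{-1/2}$. For $\mathsf N_n$ it is known \cite{Sni,Mono}, and we recall the coupling. Run (\ref{reg}) with the same $B$ from two ordered points of the open chamber. The difference solves $v'=\bar Qv$, so it stays nonnegative by Lemma \ref{prop}. Let $\epsilon\to0$, and then pass to the closed chamber by continuity.
\end{proof}

In (III) and (IV), the matrix $E$ is independent of $H$ and its law is invariant under conjugation. Given $H$, the roots therefore have the law $\mathsf V_{M_2}(\operatorname{spec}H)$. Their unconditional laws are $\mathsf W_{M_1}\mathsf V_{M_2}(\ell)$ and $\mathsf N_{M_1}\mathsf V_{M_2}(\operatorname{spec}AA^*)$, where the left kernel is applied first. Both are associated.

In (V), the roots do not change under invertible linear maps of the rows of $X$ or of $Y$. So we may assume that $Y$ is standard Gaussian and that
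\[
X=z^{1/2}Y_1+G,\qquad z_i=\rho_i^2/(1-\rho_i^2),
\]
where $Y_1$ consists of the first $N$ rows of $Y$, and $G$ is independent of $Y$. Note that $Y_1\Pi=Y_1$. Given $Y$, the pair $(H,E)$ is as in (IV), with $AA^*=z^{1/2}Y_1Y_1^*z^{1/2}$. Hence the roots have the law $\mathsf W_M\mathsf N_{M_1}\mathsf V_{M_2}(z)$, which is associated. This proves Theorem \ref{thm1}. \qed

\section{Proof of Theorem \ref{thm2}}\label{sec5}

The covariances are nonnegative by Theorem \ref{thm1}. For the upper bounds we may assume, by continuity, that Proposition \ref{stagger} applies. Then $\sqrt M\,s$ is the output of a scheme of duration $T=\tau$.

\subsection{Parts 1 and 2}

By (\ref{U}), the matrix in (\ref{covf}) equals $K+O(\epsilon)$, where
\[
K:=U(t)\tilde U(t)^\top\in\K .
\]
The vectors $x$ and $\tilde x$ have the same law. Lemma \ref{tea} and the Cauchy--Schwarz inequality give
\[
|\Cov(f(x),g(x))|\le\frac T\beta\sum_{i,j}\frac{\|\partial_if(x)\|_2\|\partial_jg(x)\|_2}{|i-j|+1}+O(\epsilon).
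\]
Since the row sums of $K$ are at most $1$, we also have $\sum_j\Cov(x_i,x_j)\le T/\beta+O(\epsilon)$. Let $\epsilon\to0$, using Lemma \ref{approx}, and rescale by $\sqrt M$.

\subsection{Part 3}

Let $\Delta(r)=x_k(r)-x_{k+1}(r)$, defined from the time when coordinate $k+1$ appears, and let $D=\E\Delta(T)$. Then $D\to\sqrt M\delta$ as $\epsilon\to0$, so it suffices to prove
\begin{equation}\label{gap}
\Cov(x_i,x_j)\le CT^2/D^2+O(\epsilon).
\end{equation}
If $D^2\le32T$, this follows from the bound above. Assume $D^2>32T$.

We first show that the gap is large at all times. The drift of $\Delta$ is at most $1/\Delta$. Indeed, the interaction between particles $k$ and $k+1$ contributes exactly $1/\Delta$. Every other term of the drift in (\ref{reg}) is a nonincreasing function of the position on $[x_{k+1},x_k]$.

Let $\mathcal B$ be the event $\{\inf\Delta\le D/4\}$. Suppose that $\mathcal B$ occurs and $\Delta(T)>D/2$. After the last visit to $D/4$, the drift adds at most $4T/D\le D/8$. The noise must then add more than $D/8$, which forces $\sup|B_k-B_{k+1}|\ge D/16$. Also $\Var\Delta(T)\le CT$ for small $\epsilon$. The inequalities of Chebyshev and Kolmogorov give
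\[
\PP(\mathcal B)\le\PP(\Delta(T)\le D/2)+\PP\bigl(\sup|B_k-B_{k+1}|\ge D/16\bigr)\le CT/D^2 .
\]

Split $Q=Q^0+Q^1$, where $Q^1$ holds the entries that connect $\{1,\dots,k\}$ with its complement. Outside $\mathcal B$, these entries are at most $1/(2\Delta^2)\le8/D^2$ at all times. Write $U(r',r)$ and $U^0(r',r)$ for the propagators of $Q$ and $Q^0$ from time $r$ to time $r'$, with extensions by zero. Both are nonnegative, with row and column sums at most $1$, and $U^0$ is block diagonal. Duhamel's formula reads
\[
U(t)=U^0(T,t)+\int_t^TU(T,r)\,Q^1(r)\,U^0(r,t)\,dr .
\]
So outside $\mathcal B$, every entry of $U(t)$ in an off-diagonal block is at most $8T/D^2$. Outside $\mathcal B\cup\tilde{\mathcal B}$ it follows that
\[
K_{ij}=\sum_{l\le k}U_{il}\tilde U_{jl}+\sum_{l>k}U_{il}\tilde U_{jl}\le\frac{16T}{D^2}.
\]
Since $K_{ij}\le1$ always, $\E K_{ij}\le CT/D^2$. Now (\ref{covf}) gives (\ref{gap}). \qed

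\section{Proof of Theorem \ref{thm3}}\label{sec6}

\subsection{Dependence on the population eigenvalues}

\begin{lemma}\label{overlap}
In problem (I), let $M\ge N$ and $\ell\in\mathcal C_N$. The matrix $O_{ik}=\partial\,\E\log\lambda_i/\partial\log\ell_k$ is continuous in $\ell$ and belongs to $\K$.
\end{lemma}

\begin{proof}
Take $\Sigma$ diagonal, and let $u_i$ be the unit eigenvectors of $S$. First order perturbation theory gives $\partial\log\lambda_i/\partial\log\ell_k=|\langle u_i,e_k\rangle|^2$. Hence $O_{ik}=\E|\langle u_i,e_k\rangle|^2$, which is continuous. Given that the spectrum is $y$, the eigenvector matrix $V$ has a density with respect to Haar measure proportional to
\begin{equation}\label{hc}
\exp\bigl(\tr hVyV^*\bigr),\qquad h=-\tfrac12\beta M\Sigma^{-1}.
\end{equation}
The diagonal entries of $h$ are strictly decreasing. Let $O(y)_{ik}$ be the mean of $|V_{ki}|^2$ under (\ref{hc}). Since $\K$ is compact and convex, it suffices to show that $O(y)\in\K$.

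Let $Z(t)$ be a real symmetric or Hermitian Brownian motion started at $h$, normalized so that $Z(1)$ has density proportional to $\exp(-\frac12\tr(Z-h)^2)$. Given the spectrum of $Z(1)$, its eigenvectors also have the law (\ref{hc}). Let $y_i(t)$ and $v_i(t)$ be the ordered eigenvalues and the eigenvectors of $Z(t)$. We use the one-particle eigenvector moment flow of Bourgade and Yau \cite[Theorem 3.1]{BY}: for a fixed unit vector $e$, the quantities $p_i(t)=\E\bigl(|\langle v_i(t),e\rangle|^2\mid y(\cdot)\bigr)$ satisfy
\[
p_i'=c\sum_{j\ne i}\frac{p_j-p_i}{(y_i-y_j)^2},
\]
where $c>0$ depends only on the normalization. The eigenvalues do not collide, and for $e=e_k$ the initial value is $e_k$. By parts 1 and 3 of Lemma \ref{prop}, the matrix of these conditional expectations at time $1$ is in $\K$. Averaging over the paths with $y(1)=y$ gives $O(y)\in\K$ for almost every $y$, and then for all $y$ by continuity.
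\end{proof}

\subsection{Finishing the proof}

Use the reductions of Section \ref{sec4}, so that $E=G_2G_2^*$ is independent of $H$. In (III), rescale so that $\ell_N=1$. Let $s_1\ge\dots\ge s_N$ now be the square roots of the eigenvalues of $H$.

By Lemma \ref{good}, $s_N^2$ is stochastically at least the smallest eigenvalue of $G_1G_1^*$. The standard tail bounds for the extreme singular values of a Gaussian matrix (see \cite{CD}) give, for $N\ge N_0$,
\begin{equation}\label{mom}
\E s_1^4\le CN^2,\qquad\E s_N^{-4}\le CN^{-2},\qquad\E\|E^{-1}\|\le CN^{-1}.
\end{equation}
These bounds also make the variables $(\log\theta_i)^2$ uniformly integrable in the parameters. So we may perturb the parameters and assume that Proposition \ref{stagger} applies. Then $s$ is the output of a scheme of duration $T\le C$. In (V), this scheme is the one for $\mathsf W_M(z)$, followed by a stage of size $N\times M_1$ and duration $1$.

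Put $\mu_i(s)=\E(\log\theta_i\mid s)$ and $n=|i-j|+1$. Then
\begin{equation}\label{split}
\Cov(\log\theta_i,\log\theta_j)=\E\Cov(\log\theta_i,\log\theta_j\mid s)+\Cov(\mu_i(s),\mu_j(s)).
\end{equation}

Given $s$, the numbers $1/\theta_i$ are, in reverse order, distributed as the eigenvalues of $\diag(s)^{-1}E\diag(s)^{-1}$. This is an unnormalized matrix of type (I), with largest population eigenvalue $s_N^{-2}$. Its inverse has norm at most $s_1^2\|E^{-1}\|$. Apply (\ref{main}) to the function $2\log(\cdot+\eta)$ of two of its square-root eigenvalues, and let $\eta\downarrow0$. We obtain
\[
\Cov(\log\theta_i,\log\theta_j\mid s)\le\frac4{\beta n}\,\frac{s_1^2}{s_N^2}\,\E\|E^{-1}\| .
\]
By (\ref{mom}), the first term of (\ref{split}) is at most $C/(Nn)$.

For the second term, Lemma \ref{overlap} and reversal of the indices give $\partial_k\mu_i(x)=2\hat O(x)_{ik}/x_k$, with $\hat O(x)\in\K$. Apply (\ref{covf}) to $f=\mu_i(\cdot+\eta\mathbf 1)$ and $g=\mu_j(\cdot+\eta\mathbf 1)$, which have bounded gradients. Since $\K$ is closed under products and transposition, Lemma \ref{tea} gives
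\[
\langle\nabla f(x),K\nabla g(\tilde x)\rangle\le\frac{4\bigl(\hat O(x+\eta\mathbf 1)\,K\,\hat O(\tilde x+\eta\mathbf 1)^\top\bigr)_{ij}}{(x_N+\eta)(\tilde x_N+\eta)}\le\frac4{n(x_N+\eta)(\tilde x_N+\eta)} .
\]
Use the Cauchy--Schwarz inequality and let $\epsilon\to0$. Then let $\eta\to0$, which is allowed because $|\mu_i(s+\eta\mathbf 1)-\mu_i(s)|\le2\eta/s_N$. The result is
\[
\Cov(\mu_i(s),\mu_j(s))\le\frac{4T}{\beta n}\,\E s_N^{-2}\le\frac C{Nn}.
\]
The lower bound in Theorem \ref{thm3} follows from Theorem \ref{thm1}. \qed

\section{Conclusion}\label{sec7}

The latent roots of the five classical Gaussian problems are positively associated under every alternative, and their covariances decay at least like the inverse of the distance between the indices. Asymptotic independence of separated parts of the spectrum follows from these two finite-sample facts, for real data as well as complex data.

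Three limitations remain. We have not proved the stronger $\mathrm{MTP}_2$ property for real data under an alternative, and we do not know whether it holds. The upper bounds depend on the size of the parameters, so in problem (I) they are weak for the small eigenvalues of a badly conditioned $\Sigma$. Finally, the method needs Gaussian samples.

\end{document}
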